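# When Is REINFORCE Greedy Over the Random Policy? A Threshold at Effective Horizon Two in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In many reinforcement learning (RL) benchmarks it is optimal to act greedily on the random policy's Q-function, and policy gradient methods tend to succeed when it is. The effective horizon turns this observation into sample complexity bounds, but only for purpose-built algorithms. We ask whether ordinary policy gradient obeys them. We study REINFORCE with a tabular softmax policy, uniform initialization and small step sizes.

Take any deterministic tree MDP with $A$ actions, horizon $T$ and returns in $[0,1]$, whose greedy trajectory is unique and has gap $\Delta$. Let $\bar H=1+\log_A(1/\Delta^2)$ be its one-step effective horizon. Suppose that $\bar H\le 2-\alpha$ and that $A^{\alpha/2}$ exceeds a large constant times $\log(TA)$. We prove that, with high probability, REINFORCE approaches the return of the greedy trajectory in $\mathrm{poly}(T,A)$ episodes and does not exceed that return for $\exp(\Omega(A^{\alpha/2}))$ episodes. So on these instances it performs one step of policy iteration and then stalls, whether or not that step reaches an optimal policy. The threshold is sharp: at $\bar H=2+o(1)$, REINFORCE can need $\exp(\Omega(\sqrt A))$ episodes even though the greedy trajectory is optimal. The analysis also gives, for tree MDPs with any number of actions, a lower bound that is exponential in the lookahead an action needs to catch up with a competitor's random-policy value.

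## 1 Introduction

Policy gradient methods explore only through the randomness of their own policies. They solve some environments quickly and stall in others, and convergence theory says little about which will happen. It shows that softmax policy gradient eventually finds an optimal policy [4, 5, 7], and that on certain constructed instances this takes extremely long [6, 10]. Neither kind of result identifies the policy that the algorithm holds after a feasible number of episodes in a given environment.

Laidlaw, Russell and Dragan [1] proposed an empirical answer. In 116 of their 155 benchmark MDPs, the success or failure of PPO agrees with a simple test: whether it is optimal to act greedily on the Q-function of the uniformly random policy. They analyzed an algorithm built around this test, Greedy Over Random Policy (GORP), and called the exponent in its sample complexity the *effective horizon*.

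The link between GORP and policy gradient has remained empirical, and there is good reason to doubt it. GORP decides one timestep at a time and keeps the rest of its policy uniform while it does so. Policy gradient updates all timesteps together. After its first update it is no longer evaluating the random policy, and a branch that looks poor at first can improve with training.

We show that the link is nevertheless a theorem in a sharply delimited regime. Our results concern unmodified REINFORCE [3] with a tabular softmax policy, started from the uniform policy and run with small step sizes. Most are for tree MDPs, which arise from any MDP when the policy conditions on the history.

The mechanism is a race. While an action is behind its best competitor, the training that its subtree receives grows only logarithmically with the length of the run. If that is too little to improve the action's value, the action stays behind. We measure the difficulty of improving an action by its *barrier*, and prove that overcoming a barrier $B$ takes $e^{\Omega(B)}$ episodes (Theorem 4.3).

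With many actions, every action whose gap is well above $A^{-1/2}$ has a large barrier. In a deterministic tree MDP with a unique greedy trajectory, this is the regime of one-step effective horizon below two. There REINFORCE reaches GORP's answer in polynomial time and keeps it for exponential time (Corollary 5.2). The test of [1] is thus both sufficient and necessary, instance by instance. A version holds without tree structure when few actions share a successor and $A$ is larger (Theorem 5.1).

At effective horizon two the correspondence breaks (Theorem 5.3), so a small effective horizon alone does not make policy gradient efficient. For an arbitrary number of actions, we give a condition for success and a condition for failure in terms of the lookahead values that define the effective horizon (Corollary 5.4). These two conditions do not cover every instance.

## 2 Preliminaries

We consider finite, undiscounted MDPs with horizon $T$, $A\ge2$ actions and a fixed start state $s_1$. States include the timestep, all are reachable, and there are $S$ of them. Transitions may be stochastic unless we say otherwise. Rewards $R(s,a)$ are nonnegative and sum to at most $1$ on every trajectory. We write $J(\pi)$ for the expected return and $J^*$ for its maximum. Logarithms without a base are natural, and $\|\cdot\|$ is the Euclidean norm.

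In a *tree MDP*, each state is reached by a unique sequence of states and actions. Any MDP can be unrolled into a tree without changing the Q-functions below. This amounts to giving the policy separate logits for each history.

**Greedy over random.** Following [1], let $Q^1$ be the Q-function of the uniformly random policy, and let
$$Q^{k+1}(s,a)=R(s,a)+\mathbb E\big[\max_{a'}Q^k(s',a')\mid s,a\big],$$
with no continuation term at the last timestep. Thus $Q^k(s,a)$ is the best value obtainable by choosing $k-1$ more actions and then playing randomly. It is nondecreasing in $k$. An MDP is *$k$-QVI-solvable* if every policy greedy for $Q^k$ is optimal. The *gap* of an action is
$$\Delta(s,a)=\max_c Q^1(s,c)-Q^1(s,a).$$

In a deterministic MDP, acting greedily on $Q^1$ gives a *greedy trajectory* $\bar s_1,\bar a_1,\dots,\bar s_T,\bar a_T$. Suppose it is unique, and write $J^{\rm gr}$ for its return. The MDP is then 1-QVI-solvable exactly when $J^{\rm gr}=J^*$. A *deviation* is a pair $(\bar s_t,b)$ with $b\neq\bar a_t$. Let $\Delta$ be the smallest gap of a deviation, and define the *one-step effective horizon*
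$$\bar H=1+\log_A(1/\Delta^2).$$
This is the formula of [2], restricted to the greedy trajectory and used whether or not that trajectory is optimal. GORP with one step of lookahead estimates $Q^1(\bar s_t,\cdot)$ from random rollouts for $t=1,\dots,T$ in turn. By Hoeffding's inequality it finds the greedy trajectory in $\tilde O(T^2A^{\bar H})$ timesteps.

**REINFORCE.** The policy is $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$, with Q-function $Q^\theta$. We start at $\theta_0=0$. Episode $n=0,\dots,N-1$ is sampled from $\pi_n=\pi_{\theta_n}$, and each visited state is updated by
$$\theta_{n+1}(s_t,a)=\theta_n(s_t,a)+\eta_n\,(G_t-\beta_t)\big(\mathbf 1\{a=a_t\}-\pi_n(a\mid s_t)\big).\tag{1}$$
Here $G_t$ is the reward-to-go and the step sizes $\eta_n>0$ are deterministic. The baseline $\beta_t\in[0,1]$ is arbitrary, provided it is fixed before $a_t$ is drawn. The results also hold, with $N$ counting updates, if (1) is averaged over a batch or replaced by the exact gradient.

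We write $Q_n,V_n$ for the value functions of $\pi_n$ and $d_n(s)$ for the probability that $\pi_n$ visits $s$. The *training time* received by a pair is
$$\tau_n(s,a)=\sum_{j<n}\eta_j\,d_j(s)\,\pi_j(a\mid s).$$

## 3 Related Work

The closest work is [1] and its extension to stochastic environments [2]. Both rest on the classical idea of improving a base policy by rollouts [15, 16]. The appendix of [1] analyzes PG-GORP, which uses a policy gradient estimate, but that algorithm freezes later timesteps and commits to one action per round. We impose no such schedule. Dann et al. [14] analyze random exploration for value-based methods.

Softmax policy gradient converges to an optimal policy with exact gradients and exploring starts [4], at a rate $O(1/n)$ whose constant depends on the optimization path [5]. Asymptotic convergence is also known for finite-horizon REINFORCE [7], and Klein et al. [8] give finite-horizon rates with path-dependent constants. Our results describe the long period before these guarantees take effect.

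Slow convergence has been shown on particular instances. Li et al. [6] construct an MDP on which exact softmax policy gradient takes exponential time. Mei et al. [13] and Huang et al. [10] construct bandits in which a nonuniform initial policy causes a long plateau. Schaul et al. [12] describe winner-take-all dynamics in on-policy learning, and Mousavi-Hosseini and Erdogdu [11] prove limits set by the base model for linear autoregressive policies. Our lower bounds start from the uniform policy and hold for every instance in an explicit class. They also identify the policy at which learning stalls. We know of no earlier result that does this for multi-step REINFORCE.

Our analysis at a single state is indebted to Lattimore [9]. For stochastic bandits, he uses conservation of the sum of the logits and a supermartingale built from $e^{-\theta}$, with step sizes quadratic in the gap. We use the same quantities. We add a change of clock that gives a separate bound for each action and allows the action values to change during training.

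## 4 The Barrier of an Action

We first explain the mechanism informally, using gradient flow. Fix a state $s$ and put $Z=\sum_a e^{\theta(s,a)}$. Each logit moves at rate $d(s)\pi(a\mid s)(Q(s,a)-V(s))$. Set $x(a)=e^{-\theta(s,a)}$, and measure time by a clock $u$ that runs at rate $d(s)/Z$. The dynamics become
$$\frac{dx(a)}{du}=V(s)-Q(s,a).$$

Suppose $Q(s,b)$ stays about $\gamma$ below $Q(s,c)$. Since $x(c)>0$, the variable $x(b)$ must be at least of order $\gamma(1+u)$. The training time of $b$ is $\int du/x(b)$, so it is only $O(\gamma^{-1}\log N)$.

In a tree, the logits below $b$ perform gradient ascent on $Q(s,b)$ for this amount of time. Gradient ascent that runs for time $\tau$ and gains value $\omega$ travels a distance of at most $\sqrt{\tau\omega}$. If no policy within that distance is much better than the random one, $b$ stays behind. This suggests the following definition.

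**Definition 4.1 (Barrier).** A pair $(s,a)$ has *barrier $B$ with margin $\gamma>0$* if there are $r\ge1$ and $\omega>0$ such that $r^2\gamma/\omega\ge B$, $\ \omega\le\Delta(s,a)-\gamma$, and
$$Q^\theta(s,a)\le Q^1(s,a)+\omega\qquad\text{whenever }\|\theta\|\le r.$$

Barriers are controlled by the two ingredients of the effective horizon: the noise in random rollouts and the depth of lookahead.

**Lemma 4.2.** *Fix a pair $(s,a)$ in a tree MDP.*

*(a) Let $\sigma>0$ bound the standard deviation of the reward-to-go when $a$ is taken at $s$ and play continues randomly. One can always take $\sigma=1/2$. Then $Q^\theta(s,a)\le Q^1(s,a)+3\sigma/\sqrt A$ whenever $\|\theta\|\le1$. Hence, if $3\sigma/\sqrt A\le\gamma\le\Delta(s,a)/2$, the pair has barrier $\gamma\sqrt A/(3\sigma)$ with margin $\gamma$.*

*(b) Suppose $Q^k(s,a)\le\max_cQ^1(s,c)-2\gamma$, where $\gamma>0$ and $k\ge1+9\log_A(1/\gamma)$. Then the pair has barrier $\gamma(k-1)\log^2\!A\,/\,(4\Delta(s,a))$ with margin $\gamma$.*

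All proofs are in Appendix A. Write $\bar\eta=\max_{n<N}\eta_n$. We call a run *$(\gamma,L)$-admissible* if
$$\bar\eta\le\frac{\gamma^2}{10^6\,TL^2},\qquad \sum_{n<N}\eta_n^2\le\frac{\gamma}{2T},\qquad 1+\sum_{n<N}\eta_n\le e^L.\tag{2}$$
For example, if $\gamma\le 1$, $L\ge10$ and $\bar\eta$ meets the first condition, the schedule $\eta_n=\bar\eta/\sqrt{n+1}$ is admissible for every $N\le e^L$.

**Theorem 4.3.** *In a tree MDP, let $L\ge10$ and suppose $(s,a)$ has barrier $1024L$ with margin $\gamma$. Let $c$ maximize $Q^1(s,\cdot)$. With probability at least $1-e^{-L/2}$, a $(\gamma,L)$-admissible run satisfies, for all $n\le N$,*
$$Q_n(s,a)\le Q_n(s,c)-\frac\gamma2,\qquad \pi_n(a\mid s)\le\min\Big\{\frac23,\frac{8}{A\gamma}\Big\},\qquad \tau_n(s,a)\le\frac{16L}{\gamma}.$$

The theorem holds even if $a$ is the only optimal action at $s$. Combined with Lemma 4.2(a), it gives a statement that needs no assumption on gaps or ties.

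**Corollary 4.4.** *In any tree MDP, let $L\ge10$ and $\epsilon=3072L/\sqrt A$. Call an action near-greedy if its gap is below $\epsilon$. Let $K$ be the number of states reachable by near-greedy actions, and let $J^\epsilon$ be the best return of a policy that uses only such actions. Run REINFORCE with $\eta_n=1/(TA\sqrt{n+1})$ for $N\le e^L$ episodes. With probability at least $1-KAe^{-L/2}$, we have $J(\pi_n)\le J^\epsilon$ for all $n\le N$, and*
$$\frac1N\sum_{n<N}\mathbb P_{\pi_n}(\text{some action taken is not near-greedy})\le\frac{KTA^{5/2}}{\sqrt N}.$$

In this sense REINFORCE behaves like GORP with roughly $A$ rollouts per action, which resolves gaps of order $A^{-1/2}$.

## 5 REINFORCE and the Effective Horizon

We now turn to deterministic MDPs with a unique greedy trajectory. Here we can use a constant step size and determine what REINFORCE learns.

**Theorem 5.1.** *Consider a deterministic MDP with a unique greedy trajectory. Let $L\ge10$ and $\gamma>0$, and assume one of the following.*

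*(a) The MDP is a tree, and every deviation has barrier $1024L$ with some margin at least $\gamma$.*

*(b) We have $\Delta\ge2\gamma$, at each state before the last timestep at most $\mu$ actions share a successor, and $A\ge2400\,\mu T^2L/\gamma^2$, where $\mu\ge1$.*

*Run REINFORCE with a constant step size $\eta\le\gamma^2/(10^6T^2AL^2)$ for $N$ episodes, where $1+\eta N\le e^L$. Then*
$$\max_{n\le N}J(\pi_n)\le J^{\rm gr}\qquad\text{and}\qquad\sum_{n<N}\mathbb P_{\pi_n}(\text{the episode is not the greedy trajectory})\le\frac{16TAL}{\eta\gamma}.$$
*The failure probability is at most $TAe^{-L/2}$ in case (a) and $SAe^{-L/2}$ in case (b).*

To read this as a sample complexity bound, suppose (a) holds with $L$ a sufficiently large constant multiple of $\log(TA/\gamma)$. Take the largest permitted $\eta$ and $N=\lceil64TAL/(\eta\gamma)\rceil$. A uniformly chosen iterate then plays the greedy trajectory with probability at least $3/4$, and the run uses $O(T^4A^2L^3/\gamma^3)$ timesteps. When $\gamma=\Theta(\Delta)$, this is
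$$\tilde O\big((T^2A^{\bar H})^2\big),\tag{3}$$
the square of the bound for GORP.

Below effective horizon two, and with enough actions, the barrier assumption holds automatically. This gives our main result.

**Corollary 5.2 (One step of policy iteration).** *Consider a deterministic tree MDP with a unique greedy trajectory, and suppose that*
$$\Lambda:=\frac{A^{1-\bar H/2}}{3072}\ \ge\ 4\log(TA).$$
*Run REINFORCE with any constant step size $\eta\le(TA)^{-2}$. With probability at least $1-1/(TA)$, for all $1\le N\le e^\Lambda$,*
$$J(\pi_N)\le J^{\rm gr}\qquad\text{and}\qquad\frac1N\sum_{n<N}J(\pi_n)\ge J^{\rm gr}-\frac{TA^{3/2}}{\eta N}.$$

Suppose $\bar H\le2-\alpha$ for a fixed $\alpha>0$, let $T$ be polynomial in $A$, and take $\eta=(TA)^{-2}$. If the MDP is 1-QVI-solvable, REINFORCE is near-optimal after $O(T^3A^{7/2})$ episodes. If it is not, REINFORCE remains at least $J^*-J^{\rm gr}$ below optimal for $\exp(\Omega(A^{\alpha/2}))$ episodes.

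Theorem 5.1(b) gives the same two alternatives without tree structure, using its own step size. It applies once $A^{2-\bar H}$ exceeds a large constant times $\mu T^2\log(SA)$.

The number two in the threshold cannot be increased.

**Theorem 5.3 (Sharpness).** *For every even $A\ge10^{12}$ there is a deterministic, 1-QVI-solvable tree MDP with $T=2$, a unique greedy trajectory, $J^*=1$ and $\bar H=2+\log_A57600$, for which the following holds. If $10\le L\le10^{-5}\sqrt A$, then with probability at least $1-Ae^{-L/2}$, a $(\Delta,L)$-admissible run has $J(\pi_n)\le4/5$ for all $n\le N$.*

In the construction, the suboptimal first actions are worse than the optimal one by only about $A^{-1/2}$. Their subtrees improve just quickly enough to overtake it before its probability has grown.

Finally, Lemma 4.2(b) gives conditions that apply to any number of actions and any effective horizon.

**Corollary 5.4 (Lookahead).** *Consider a tree MDP with $A\ge2$.*

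*(a) Suppose $Q^k(s,a)\le\max_cQ^1(s,c)-2\gamma$, where $\gamma>0$ and $k\ge1+9\log_A(1/\gamma)$, and suppose $L:=\gamma(k-1)\log^2\!A/4096\ge10$. With probability at least $1-e^{-L/2}$, a $(\gamma,L)$-admissible run has $\pi_n(a\mid s)\le2/3$ for all $n\le N$.*

*(b) There is a universal constant $C$ with the following property. Suppose the MDP is deterministic with a unique greedy trajectory. Suppose also that, for some $k\ge C(\bar H+\log T)$, every deviation satisfies $Q^k(\bar s_t,b)\le Q^1(\bar s_t,b)+\Delta(\bar s_t,b)/2$. Then REINFORCE, with a suitable constant step size and with probability at least $1/2$, finds the greedy trajectory in the sense and within the number of timesteps of (3).*

If every optimal policy needs the action in (a), this is a lower bound of $A^{\Omega(\gamma k\log A)}$ episodes on that instance.

### 5.1 Examples

**Dense and delayed rewards.** Let one action sequence earn $1/T$ per step, with no further reward after the first mistake. The reward may be paid immediately or at the end of the episode. These are normalized versions of two examples in [1]. Here $\Delta\ge1/T$, and the return after any deviation is constant, so every deviation has an arbitrarily large barrier with margin $\Delta/2$. By Theorem 5.1(a), REINFORCE solves both MDPs in $\mathrm{poly}(T,A)$ timesteps for every $A\ge2$, although they have exponentially many states.

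**Two steps of lookahead.** Let $T=2$ and let $A$ be a multiple of four. After the first action $c$, one second action pays $3/4$ and the rest pay $1/2$. After the first action $b$, a quarter of the second actions pay $1$. All other trajectories pay $0$. Random play finds an optimal trajectory in $4A$ episodes on average. But the greedy trajectory starts with $c$, and $\Delta=1/4$. For large $A$, Corollary 5.2 shows that REINFORCE stays at or below return $3/4$ for $\exp(\Omega(\sqrt A))$ episodes.

## 6 Discussion

In the regime of Corollary 5.2, the random policy's Q-function determines what REINFORCE learns in any feasible amount of time. The algorithm needs no schedule to imitate GORP, because on-policy sampling keeps the rejected branches close to random.

**Limitations.** We treat tabular softmax policies, uniform initialization and small, unnormalized gradient steps. The results do not cover neural networks, Adam, entropy bonuses, multi-epoch PPO or DQN, and the lower bounds say nothing about large step sizes. The constants are loose. Corollary 5.2 is a statement about large action spaces and does not apply numerically to the benchmarks of [1], which have at most 18 actions. For small $A$, Corollary 5.4 leaves many instances undecided, since it compares the lookahead value of one action with the random-policy value of another. With ties, our upper bound grows with the number of near-greedy states.

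**Implications and future work.** The effective horizon adds the depth of lookahead to the logarithm of the number of rollouts, because GORP pays for both in the same way. REINFORCE does not. In large action spaces, going from one step of lookahead to two can raise its cost from polynomial to exponential. It would be useful to know which features of practical algorithms reduce this cost, and what replaces the greedy trajectory when training starts from a pretrained policy.

# Appendix

## A Proofs of main results

### A.1 Notation and basic facts

Throughout, $L\ge10$, $\bar\eta\le1/2$ and $1+\sum_{n<N}\eta_n\le e^L$. Let $\delta_n=\theta_{n+1}-\theta_n$, and let $\mathbb E_n$ condition on everything before episode $n$. In (1) we have $|G_t-\beta_t|\le1$, and no state is visited twice in an episode. This gives, for every fixed vector $v$,
$$\sum_a\delta_n(s,a)=0,\qquad|\delta_n(s,a)|\le\eta_n,\qquad\|\delta_n\|^2\le2T\eta_n^2,\tag{4}$$
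$$\mathbb E_n\delta_n(s,a)=\eta_nd_n(s)\pi_n(a\mid s)\big(Q_n(s,a)-V_n(s)\big),\tag{5}$$
$$\mathbb E_n\delta_n(s,a)^2\le\eta_n^2d_n(s)\pi_n(a\mid s)\big(1-\pi_n(a\mid s)\big),\tag{6}$$
$$\mathbb E_n\langle v,\delta_n\rangle^2\le2T\eta_n^2\sum_sd_n(s)\|v(s,\cdot)\|^2.\tag{7}$$
The last bound is Cauchy–Schwarz over the $T$ steps. We use only these properties of the update. By Jensen's inequality they also hold for batch averages and exact gradients.

We use one concentration bound, in the style of [17]. Let $X_j$ be determined by the end of episode $j$, and suppose $\lambda X_j\le1$ for a constant $\lambda>0$. With probability at least $1-e^{-L}$, for all $n\le N$,
$$\sum_{j<n}X_j\le\sum_{j<n}\mathbb E_j\big[X_j+\lambda X_j^2\big]+\frac L\lambda.\tag{8}$$
Indeed, $e^z\le1+z+z^2$ for $z\le1$. So $\exp\big(\lambda\sum_{j<n}(X_j-\mathbb E_j[X_j+\lambda X_j^2])\big)$ is a nonnegative supermartingale, and the maximal inequality applies.

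For a fixed state $s$, suppressed in the notation, define
$$x_n(a)=e^{-\theta_n(s,a)},\quad Z_n=\sum_ae^{\theta_n(s,a)},\quad h_n=\frac{\eta_nd_n(s)}{Z_n},\quad u_n=\sum_{j<n}h_j,\quad U_n=1+u_n.$$
The logits at $s$ sum to zero, so $Z_n\ge A$. Hence $h_n\le\eta_n/A$ and $U_n\le e^L$. Moreover,
$$\pi_n(a\mid s)=\frac1{x_n(a)Z_n},\qquad\tau_n(s,a)=\sum_{j<n}\frac{h_j}{x_j(a)},\qquad\sum_{j<n}\frac{h_j}{U_j}\le2\log U_n\le2L.\tag{9}$$
The last statement uses $z\le2\log(1+z)$ on $[0,1]$.

### A.2 The training time of an action that is behind

**Lemma A.1 (Tracking).** *Fix $(s,a)$ and $\varepsilon\in(0,1]$, and suppose $\bar\eta\le\varepsilon^2/(600L)$. With probability at least $1-5Le^{-L}$, for all $n\le N$,*
$$\Big|x_n(a)-1-\sum_{j<n}h_j\big(V_j(s)-Q_j(s,a)\big)\Big|\le\varepsilon U_n.\tag{10}$$

*Proof.* Write $x_j=x_j(a)$ and $D_j=x_{j+1}-x_j-h_j(V_j(s)-Q_j(s,a))$. For $|z|\le1/2$ we have $-z\le e^{-z}-1\le-z+z^2$ and $|e^{-z}-1|\le2|z|$. With (4)–(6) and $x_j\pi_j(a\mid s)=1/Z_j$, this gives
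$$0\le\mathbb E_jD_j\le\bar\eta h_j,\qquad|D_j|\le2\bar\eta x_j+\bar\eta,\qquad\mathbb E_jD_j^2\le8\bar\eta x_jh_j+2\bar\eta h_j.$$

For $W\in\{2,4,8,\dots\}$ with $W\le2e^L$, let $I_j=\mathbf 1\{U_{j+1}\le W,\ x_j\le2W\}$. This indicator is known before episode $j$, and $\sum_jh_jI_j\le W$. For $X_j=\pm D_jI_j$, we have $|X_j|\le5\bar\eta W$ and $\mathbb E_jX_j^2\le18\bar\eta Wh_jI_j$. Apply (8) with $\lambda=8L/(\varepsilon W)$, which satisfies $\lambda|X_j|\le1$. We obtain
$$\Big|\sum_{j<n}D_jI_j\Big|\le W\Big(\bar\eta+\frac{144L\bar\eta}{\varepsilon}+\frac\varepsilon8\Big)\le\frac{\varepsilon W}2.$$
There are at most $5L$ choices of $W$ and sign, so we may assume this for all of them.

Now induct on $n$. Choose $W$ with $U_n<W\le2U_n$. For $j<n$, (10) gives $x_j\le2U_j\le2W$, so $I_j=1$. The display then gives (10) at $n$. ∎

**Lemma A.2 (Starvation).** *Let $\gamma\in(0,1]$, and suppose (10) holds with $\varepsilon=\gamma/50$ for two actions $b,c$ at $s$. If $n\le N$ and $Q_j(s,c)-Q_j(s,b)\ge\gamma/2$ for all $j<n$, then*
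$$\pi_n(b\mid s)\le\min\{2/3,\ 8/(A\gamma)\},\qquad\tau_n(s,b)\le16L/\gamma.$$

*Proof.* Let $j\le n$. Subtracting the two instances of (10) gives
$$x_j(b)-x_j(c)\ge\gamma u_j/2-\gamma U_j/25.$$
If $u_j\ge1/2$, then $u_j\ge U_j/3$, so the right side is at least $\gamma U_j/8$. If $u_j<1/2$, then (10) gives $x_j(b)\ge1-u_j-\varepsilon U_j\ge0.47$, and the display gives $x_j(c)\le x_j(b)+0.06$.

In both cases $x_j(b)\ge\gamma U_j/8$ and $x_j(c)\le2x_j(b)$. The second inequality says $\pi_j(b\mid s)\le2\pi_j(c\mid s)$, so $\pi_j(b\mid s)\le2/3$. The remaining bounds follow from the first inequality and (9). ∎

### A.3 How values change during training

Let $F(\theta)$ be either $Q^\theta(s,a)$ for a fixed pair or $J(\pi_\theta)$. In the first case let $\mathcal R$ be the set of states reachable after $(s,a)$. In the second let it be the set of all states. Write $\delta_j'$ for the restriction of $\delta_j$ to $\mathcal R$, and put
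$$g_j=\nabla F(\theta_j),\qquad e_j=\mathbb E_j\langle g_j,\delta_j\rangle,\qquad q_j=\mathbb E_j\|\delta_j'\|^2.$$
By (6), $q_j\le T\eta_j^2$.

**Lemma A.3 (Ascent).** *In any MDP, $e_j\ge0$. With probability at least $1-e^{-L}$, for all $n\le N$,*
$$F(\theta_n)-F(0)\ge\frac12\sum_{j<n}(e_j-q_j)-8T\bar\eta L.$$

*Proof.* We first bound the derivatives of $F$ in a direction $v$. Over the steps on which $F$ depends, set
$$M=\sum_t\big(v(s_t,a_t)-\mathbb E_{a'\sim\pi_\theta(\cdot\mid s_t)}v(s_t,a')\big),\qquad Y=\sum_t\operatorname{Var}_{a'\sim\pi_\theta(\cdot\mid s_t)}v(s_t,a').$$
If $G\in[0,1]$ is the corresponding return, the first two derivatives are $\mathbb E[GM]$ and $\mathbb E[G(M^2-Y)]$. The summands of $M$ are martingale differences, so $\mathbb EM^2=\mathbb EY$. Each variance is at most $\|v(s_t,\cdot)\|^2/2$, so $Y\le\|v\|^2/2$. Hence $\|g_j\|\le1$, and
$$F(\theta_j)-F(\theta_{j+1})\le X_j:=-\langle g_j,\delta_j\rangle+\|\delta_j'\|^2/4.$$

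By the policy gradient theorem, $g_j(s',\cdot)=w_j(s')y_j(s',\cdot)$, where
$$y_j(s',a')=\pi_j(a'\mid s')\big(Q_j(s',a')-V_j(s')\big).$$
Here $w_j(s')\in[0,1]$ is the probability of reaching $s'$ after $(s,a)$, or from the start if $F=J$. By (5),
$$e_j=\eta_j\sum_{s'}d_j(s')w_j(s')\|y_j(s',\cdot)\|^2\ge0.$$
By (7) and $w_j^2\le w_j$, we have $\mathbb E_j\langle g_j,\delta_j\rangle^2\le2T\bar\eta e_j$. With (4), this gives $\mathbb E_jX_j^2\le4T\bar\eta e_j+T\bar\eta^2q_j/4$ and $X_j\le8T\bar\eta$.

Take $\lambda=1/(8T\bar\eta)$. Then $\mathbb E_j[X_j+\lambda X_j^2]\le(q_j-e_j)/2$, and (8) finishes the proof. ∎

**Lemma A.4 (Freezing).** *In a tree MDP, suppose $Q^\theta(s,a)\le Q^1(s,a)+\omega$ whenever $\|\theta\|\le r$, where $r\ge1$. Let $\bar\tau\ge L$ satisfy $\bar\tau\omega\le r^2/64$ and $\bar\eta\le1/(600T\bar\tau^2)$. With probability at least $1-2e^{-L}$, we have $Q_n(s,a)\le Q^1(s,a)+\omega$ for every $n\le N$ with $\tau_n(s,a)\le\bar\tau$.*

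*Proof.* Take $F=Q^\theta(s,a)$, and let $\phi_j$ be the restriction of $\theta_j$ to $\mathcal R$. Since $F$ depends only on $\phi_j$, it suffices to show $\|\phi_n\|\le r$. Put $\nu_j=\eta_jd_j(s)\pi_j(a\mid s)$, the increment of the training time. In a tree, $\mathcal R$ is reached only through $(s,a)$, so
$$\mathbb E_j\delta_j'=\nu_jg_j,\qquad e_j=\nu_j\|g_j\|^2\le\bar\eta,\qquad q_j\le T\bar\eta\nu_j.$$

Let $X_j=(2\langle\phi_j,\delta_j'\rangle+\|\delta_j'\|^2)\,\mathbf 1\{\|\phi_j\|\le r\}$. Since $\|\delta_j'\|\le1\le r$, we have $|X_j|\le3r\|\delta_j'\|$. Apply (8) with $\lambda=4L/r^2$, which satisfies $\lambda X_j\le12L\bar\eta\sqrt{2T}\le1$. For all $n\le N$,
$$\sum_{j<n}X_j\le2r\sum_{j<n}\nu_j\|g_j\|+(1+36L)\sum_{j<n}q_j+\frac{r^2}4.\tag{11}$$
Assume (11) and the conclusion of Lemma A.3.

We induct on $n$. Suppose $\tau_n(s,a)\le\bar\tau$ and $\|\phi_j\|\le r$ for $j<n$. Then $\sum_{j<n}q_j\le T\bar\eta\bar\tau$ and $F(\theta_{n-1})-F(0)\le\omega$. Lemma A.3 at time $n-1$, together with $e_{n-1}\le\bar\eta$, gives
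$$\sum_{j<n}e_j\le2\omega+T\bar\eta\bar\tau+16T\bar\eta L+\bar\eta\le2\omega+18T\bar\eta\bar\tau.$$
By Cauchy–Schwarz,
$$\Big(\sum_{j<n}\nu_j\|g_j\|\Big)^2\le\bar\tau\sum_{j<n}e_j\le\frac{r^2}{32}+\frac{18}{600}\le\frac{r^2}{16}.$$
The left side of (11) equals $\|\phi_n\|^2$. Therefore $\|\phi_n\|^2\le r^2/2+37/600+r^2/4\le r^2$. ∎

### A.4 Proof of Lemma 4.2

Centering each row of $\theta$ preserves the policy and does not increase $\|\theta\|$. So assume each row has mean zero. Then each softmax denominator is at least $A$.

(a) Let $\|\theta\|\le1$. For $|z|\le1$ we have $(e^z-1)^2\le3z^2$. So at any state $s'$, with $a'$ uniform,
$$\chi(s'):=\mathbb E\big[(A\pi_\theta(a'\mid s'))^2\big]-1=\frac{\operatorname{Var}e^{\theta(s',a')}}{(\mathbb Ee^{\theta(s',a')})^2}\le\frac{3\|\theta(s',\cdot)\|^2}A.$$
Let $\rho=\prod_tA\pi_\theta(a_t\mid s_t)$ be the likelihood ratio of the continuation after $(s,a)$ relative to random play. By successive conditioning, $\rho^2/\prod_t(1+\chi(s_t))$ has mean one under random play. The product is at most $e^{3/A}$ on every trajectory. Hence $\operatorname{Var}\rho\le e^{3/A}-1\le9/A$, and
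$$Q^\theta(s,a)-Q^1(s,a)=\operatorname{Cov}(\rho,G)\le3\sigma/\sqrt A.$$
For the barrier, take $r=1$ and $\omega=3\sigma/\sqrt A$.

(b) The hypothesis implies $2\gamma\le\Delta(s,a)\le1$. Put $i=k-1$, $\ y=i\log A$ and $r=\tfrac12\sqrt i\log A$. Then $r^2\ge\frac94\log^22>1$ and $r\le y/2$.

Let $\|\theta\|\le r$. Let $\pi'$ follow $\pi_\theta$ for $i$ actions after $(s,a)$ and then play randomly, so that $Q^{\pi'}(s,a)\le Q^k(s,a)$. Any state where the two policies can differ is reached from $(s,a)$ by a unique path containing at least $i$ further actions. If the first $i$ of them are taken at $s'_1,\dots,s'_i$, the probability of this path is at most
$$A^{-i}\exp\Big(\sum_{l\le i}\|\theta(s'_l,\cdot)\|\Big)\le A^{-i}e^{r\sqrt i}=e^{-y/2}.$$

The Hessian of log-sum-exp has norm at most $1/2$. So the KL divergence of $\pi_\theta(\cdot\mid s')$ from uniform is at most $\|\theta(s',\cdot)\|^2/4$. By the chain rule, the KL divergence of the continuation under $\pi_\theta$ from that under $\pi'$ is at most $e^{-y/2}r^2/4$. Pinsker's inequality gives
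$$Q^\theta(s,a)-Q^k(s,a)\le\frac{re^{-y/4}}{\sqrt8}\le e^{-y/8}\le\gamma,$$
where we used $ye^{-y/8}\le8/e$. Thus Definition 4.1 holds with this $r$ and $\omega=\Delta(s,a)-\gamma$. ∎

### A.5 Proof of Theorem 4.3

Let $r,\omega$ witness the barrier, and set $\bar\tau=16L/\gamma$. Then $\bar\tau\omega\le r^2/64$. Apply Lemma A.1 to $(s,a)$ and $(s,c)$ with $\varepsilon=\gamma/50$, Lemma A.3 to $(s,c)$, and Lemma A.4 to $(s,a)$. Their step size conditions follow from (2). The total failure probability is at most $(10L+3)e^{-L}\le e^{-L/2}$.

By Lemma A.3 and (2), for all $n\le N$,
$$Q_n(s,c)\ge Q^1(s,c)-\frac T2\sum_{j<N}\eta_j^2-8T\bar\eta L\ge Q^1(s,c)-\frac\gamma2.$$
Suppose $Q_j(s,c)-Q_j(s,a)\ge\gamma/2$ for all $j<n$. Lemma A.2 gives the stated bounds on $\pi_n(a\mid s)$ and $\tau_n(s,a)$. Lemma A.4 then gives $Q_n(s,a)\le Q^1(s,a)+\omega\le Q^1(s,c)-\gamma$. So the inequality also holds at $n$, and induction completes the proof. ∎

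### A.6 Proof of Theorem 5.1

In case (a), let $\gamma_{t,b}\ge\gamma$ be the margin of the deviation $(\bar s_t,b)$. In case (b), let $\gamma_{t,b}=\gamma$. Put $\varepsilon=\gamma/(50T)$. We assume the conclusions of the following lemmas, whose step size conditions follow from the bound on $\eta$.

- Lemma A.3, for each pair $(\bar s_t,\bar a_t)$.
- In case (a), Lemma A.1 with accuracy $\varepsilon$ for all actions at each $\bar s_t$, and Lemma A.4 for each deviation with $\bar\tau=16L/\gamma_{t,b}$.
- In case (b), Lemma A.1 with accuracy $\varepsilon$ for every pair.

A union bound gives the stated failure probabilities.

Call a state *off-path* if it is not one of the $\bar s_t$. Define
$$p_j=\sum_t\sum_{b\ne\bar a_t}d_j(\bar s_t)\pi_j(b\mid\bar s_t),$$
which bounds the probability that episode $j$ is not the greedy trajectory. We prove by induction on $n\le N$ that
$$Q_n(\bar s_t,\bar a_t)-Q_n(\bar s_t,b)\ge\gamma_{t,b}/2\quad\text{for every deviation.}\tag{12}$$
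In case (b) we also prove that
$$|x_n(a)-1|\le3\varepsilon\quad\text{for every action at every off-path state.}\tag{13}$$
Assume these statements for all $j<n$. Lemma A.2 gives
$$\tau_n(\bar s_t,b)\le\frac{16L}{\gamma_{t,b}},\qquad\eta\sum_{j<n}p_j\le\frac{16TAL}\gamma.\tag{14}$$

*Greedy actions keep their value.* By (6),
$$\mathbb E_j\|\delta_j\|^2\le\eta^2\sum_sd_j(s)\big(1-\|\pi_j(\cdot\mid s)\|^2\big).$$
The states $\bar s_t$ contribute at most $2p_j$ to this sum, since $1-z^2\le2(1-z)$. The off-path states contribute at most $(T-1)p_j$. So for each pair $(\bar s_t,\bar a_t)$, (14) gives $\sum_{j<n}q_j\le32\eta T^2AL/\gamma\le\gamma/2$. Lemma A.3 then gives
$$Q_n(\bar s_t,\bar a_t)\ge Q^1(\bar s_t,\bar a_t)-\gamma/2.\tag{15}$$

*Deviations in case (a).* By (14) and Lemma A.4, $Q_n(\bar s_t,b)\le Q^1(\bar s_t,\bar a_t)-\gamma_{t,b}$. With (15), this proves (12).

*Deviations in case (b).* Whenever (13) holds, all off-path action probabilities lie in $[(1-6\varepsilon)/A,\ 2/A]$. An off-path state $s$ is entered in one of two ways. It may follow one of at most $\mu$ deviations. Or it may follow another off-path state, from which it has conditional probability at most $2\mu/A$. By (14),
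$$\eta\sum_{j<n}d_j(s)\le\frac{16L}\gamma\Big(\mu+\frac{2\mu}A\,TA\Big)\le\frac{48\mu TL}\gamma.$$
The clock at $s$ therefore satisfies $u_n\le48\mu TL/(A\gamma)\le\varepsilon$. Now (10) gives $|x_n(a)-1|\le u_n+\varepsilon U_n\le3\varepsilon$, which is (13).

Consider a deviation $(\bar s_t,b)$. If $t=T$, or if $b$ leads to $\bar s_{t+1}$, the left side of (12) does not depend on the policy and is at least $2\gamma$. Otherwise, couple $\pi_n$ with random play from the successor state. At each off-path state their actions disagree with probability at most $6\varepsilon$. Random play returns to the greedy trajectory with probability at most $T\mu/A$. Hence
$$Q_n(\bar s_t,b)\le Q^1(\bar s_t,b)+6\varepsilon T+T\mu/A\le Q^1(\bar s_t,b)+\gamma\le Q^1(\bar s_t,\bar a_t)-\gamma.$$
With (15), this proves (12) and completes the induction.

By (12), $V_n(\bar s_t)\le R(\bar s_t,\bar a_t)+V_n(\bar s_{t+1})$ for every $t$, with value zero after the last step. Summing gives $J(\pi_n)\le J^{\rm gr}$. The second claim is (14) at $n=N$. ∎

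### A.7 Proof of Theorem 5.3

Let $\Delta=1/(240\sqrt A)$. All reward is paid at the second step. The start state has one distinguished action $c$, and we call the other $A-1$ actions *decoys*.

- After a decoy, half of the actions pay $3/4$ and half pay $1/4$.
- After $c$, one action pays $1$. The others pay a common amount in $[1/2,3/4]$, chosen so that $Q^1(s_1,c)=1/2+\Delta$.

The greedy trajectory is unique and optimal, with smallest gap $\Delta$. This gives the stated $\bar H$.

Under random play, the return after $c$ has variance at most $1/A$. By Lemma 4.2(a), $Q^\theta(s_1,c)\le Q^1(s_1,c)+3/A$ for $\|\theta\|\le1$. Apply Lemma A.4 to $(s_1,c)$ with $r=1$, $\omega=3/A\le\Delta$ and $\bar\tau=2L/\Delta$. This is permitted because $\bar\tau\omega=1440L/\sqrt A\le1/64$. Also apply Lemma A.1 to $(s_1,c)$ with $\varepsilon=\Delta$, and Lemma A.3 to $J$ and to each decoy. The failure probability is at most $(A+2+5L)e^{-L}\le Ae^{-L/2}$.

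Write $J_j=J(\pi_j)=V_j(s_1)$. By Lemma A.3 and (2), for every decoy $b$ and all $j\le N$,
$$Q_j(s_1,b)\ge\frac12-\Delta,\qquad J_j\ge\frac12-\Delta+\frac12\sum_{i<j}\eta_i\|\nabla J(\pi_i)\|^2.\tag{16}$$

We prove by induction that, at $s_1$,
$$x_n(c)\ge1/2+\Delta u_n.\tag{17}$$
Assume this for all $j<n$. By (9), for these $j$ we have $\pi_j(c\mid s_1)\le2/A$ and $\tau_j(s_1,c)\le2L/\Delta$. So Lemma A.4 gives $Q_j(s_1,c)\le1/2+2\Delta$.

Call $j<n$ *low* if $J_j\le5/8$, and fix a low $j$. Let $z_b$ be the probability that $\pi_j$ earns $3/4$ after decoy $b$. Then $Q_j(s_1,b)=1/4+z_b/2$, and (16) gives $z_b\ge1/4$. The block of $\nabla J(\pi_j)$ at the state following $b$ has $\ell_1$ norm
$$\pi_j(b\mid s_1)\,z_b(1-z_b)\ge\tfrac12\pi_j(b\mid s_1)\big(\tfrac34-Q_j(s_1,b)\big).$$
Summing over decoys gives at least $\frac12\big(\frac34(1-\frac2A)-\frac58\big)\ge\frac1{20}$. These blocks contain at most $A^2$ coordinates, and $\eta_j\ge Ah_j$. Therefore
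$$\eta_j\|\nabla J(\pi_j)\|^2\ge h_j/(400A).$$

Let $v_j$ be the sum of $h_i$ over low $i<j$. For low $j$, (16) gives $J_j-Q_j(s_1,c)\ge v_j/(800A)-3\Delta$. For other $j<n$, this difference is at least $1/8-3\Delta$. Since $h_j\le1$, the sum of $h_jv_j$ over low $j<n$ is at least $(v_n^2-v_n)/2$. Using $v_n/(1600A)\le\Delta u_n$, we get
$$\sum_{j<n}h_j\big(J_j-Q_j(s_1,c)\big)\ge\frac{v_n^2}{1600A}+\frac{u_n-v_n}8-4\Delta u_n.$$

Completing the square gives $v_n^2/(1600A)\ge6\Delta v_n-1/4$. Also $1/8\ge6\Delta$. So the right side is at least $2\Delta u_n-1/4$. By (10),
$$x_n(c)\ge3/4+2\Delta u_n-\Delta(1+u_n)\ge1/2+\Delta u_n,$$
which proves (17).

Thus $\pi_n(c\mid s_1)\le2/A$ for all $n\le N$. Every trajectory through a decoy pays at most $3/4$, so $J(\pi_n)\le3/4+1/(2A)\le4/5$. ∎

### A.8 Proofs of the corollaries

*Corollary 4.4.* Put $\gamma=\epsilon/2=1536L/\sqrt A$. By Lemma 4.2(a) with $\sigma=1/2$, every pair with gap at least $\epsilon$ has barrier $1024L$ with margin $\gamma$. The given schedule satisfies (2). Apply Theorem 4.3 to the at most $KA$ such pairs at states reachable by near-greedy actions.

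At each of these states, $Q_n$ is then maximized by a near-greedy action. Backward induction gives $J(\pi_n)\le J^\epsilon$. The first action in an episode that is not near-greedy must be one of these pairs, and their training times sum to at most $16KAL/\gamma\le KA^{3/2}$. Since $\eta_n\ge1/(TA\sqrt N)$, the second claim follows. ∎

*Corollary 5.2.* Take $L=\Lambda=\Delta\sqrt A/3072$ and $\gamma=\Delta/2$. The hypothesis forces $A>10^7$, so $L\ge10$. By Lemma 4.2(a) with $\sigma=1/2$, every deviation has barrier $1024L$ with margin $\gamma$. Since $\gamma/L=1536/\sqrt A$, the step size satisfies the condition of Theorem 5.1, and $16TAL/\gamma\le TA^{3/2}$.

Apply Theorem 5.1(a) to a run of length $\lfloor e^\Lambda\rfloor$. Its failure probability is at most $TAe^{-\Lambda/2}\le1/(TA)$. Finally, $J^{\rm gr}-J(\pi_n)$ is at most the probability that $\pi_n$ leaves the greedy trajectory. ∎

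*Corollary 5.4.* Part (a) follows from Lemma 4.2(b), the bound $\Delta(s,a)\le1$, and Theorem 4.3.

For (b), let $L$ be a sufficiently large constant multiple of $\log(TA/\Delta)$. Give each deviation the margin $\Delta(\bar s_t,b)/4\ge\Delta/4$. Recall that $\log(1/\Delta)=\frac12(\bar H-1)\log A$. So for large enough $C$, the assumption on $k$ implies
$$k-1\ge9\log_A(4/\Delta)\qquad\text{and}\qquad(k-1)\log^2\!A/16\ge1024L.$$
By Lemma 4.2(b), every deviation has barrier $1024L$. Apply Theorem 5.1(a) with $\gamma=\Delta/4$ and the choices of $\eta$ and $N$ preceding (3). ∎
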